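# On the Uniqueness of the Polarity Correspondence for Information Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider closed convex cones which are pointed, have interior points, and are of finite dimension at least two. Polarity is known to map the closed information functions on such a cone one-to-one onto those on the dual cone. We prove two converses. First, identify proportional information functions and give them Hilbert's projective distance. Every isometry from a nonempty connected open set of these classes onto an open set, over the same cone or another one, is a linear substitution or polarity followed by a linear substitution. No monotonicity is assumed, and the domain may be an arbitrarily small ball. Second, every bijection between the closed information functions on two such cones which reverses the pointwise order in both directions is polarity followed by a linear substitution.

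**Key Words.** Convex analysis, polarity correspondence, information functions, pseudo-cones, Hilbert's projective metric, local isometries.

## 1. Introduction and Summary

An information function on a closed convex cone $\mathcal P$ is a nonnegative, positively homogeneous, concave function which is positive on the relative interior of $\mathcal P$. Pukelsheim (Ref. 1, Theorem 3.1) proved that polarity, $j\mapsto j^\infty$, is a symmetric one-to-one correspondence between the closed information functions on $\mathcal P$ and those on the dual cone $\mathcal P^d$. We strengthen this existence theorem to a classification, for pointed cones with interior points in dimension at least two.

The motivation comes from experimental design, where information functions are optimality criteria and proportional functions define the same criterion. Suppose that a design is selected with $j$ and then judged with $k$. The efficiency that can be guaranteed is

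$$e^{-d(j,k)}=\inf\{k(x)/k(y)\mid x,y\in\operatorname{int}\mathcal P,\ j(x)\ge j(y)\}.$$

The number $d(j,k)\in[0,\infty]$ is Hilbert's projective distance for the pointwise order. Linear substitutions preserve it, and so does polarity. We ask which other transformations of criteria do.

Our main result, Theorem 4.1, is that there are no others, even locally. Every isometry from a nonempty connected open set of criteria on $\mathcal P$ onto an open set of criteria on a cone $\mathcal Q$ is given by $j\mapsto j\circ A$ or by $j\mapsto j^\infty\circ A$, with a linear isomorphism $A$. Thus the distances within an arbitrarily small ball about $j$ determine both the cone and the criterion $j$, up to linear isomorphism and polarity. Section 2 collects lattice properties. Section 3 contains the central step, which recovers the order, up to reversal, from the distance alone. Section 4 completes the proof. In Section 5, polarity is shown to be, up to a linear substitution, the only bijection which reverses the order in both directions. This holds for the class of all closed information functions on a cone and for several subclasses.

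The polarity goes back, for the nonnegative orthant, to Rockafellar (Ref. 2). It has since been studied for antinorms (Ref. 3), as dual polarity (Ref. 4), and as copolarity of pseudo-cones (Ref. 5). The closest earlier uniqueness theorem is due to Xu, Li, and Leng (Ref. 6), who show that it is essentially the only inclusion-reversing involution of the class of all pseudo-cones in $\mathbb R^n$. This is the counterpart of the theorem of Böröczky and Schneider (Ref. 7) for convex bodies. Their map must reverse the order and must be defined for all recession cones at once. Here the cone is fixed, and in Theorem 4.1 the hypothesis is local and makes no reference to the order. We borrow from this literature the method of obtaining a point map from the extremal elements of a lattice; see also Refs. 8 and 9.

On the metric side, Walsh (Ref. 10) showed that every isometry of a finite-dimensional Hilbert geometry comes from a gauge-preserving or a gauge-reversing map. Analogous results hold for positive cones of continuous functions (Ref. 11) and of vector lattices (Ref. 12), where the reversing map is $f\mapsto1/f$. These theorems concern the entire interior of a positive cone, and they do not apply to the concave functions within it. Artstein-Avidan, Chor, and Florentin (Ref. 13) characterize a different duality, that of ball-bodies, among surjective Hausdorff isometries. In Section 3, we use the link between Fermat–Weber problems and assignment problems, which is known from tropical geometry (Refs. 14 and 15).

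Throughout, $\mathcal P\subset\mathbb R^n$ and $\mathcal Q\subset\mathbb R^m$ are closed pointed convex cones with interior points, and $n,m\ge2$. An arbitrary closed convex cone is reduced to a pointed one with interior points by passing to its span and factoring out its lineality space, along which information functions are constant. Our results apply when this quotient has dimension at least two. We write $x\preceq y$ for $y-x\in\mathcal P$, and likewise for $\mathcal Q$. Inequalities between functions are pointwise. An *order isomorphism* is a bijection which preserves the order in both directions.

## 2. Information Functions and Their Distance

Let $\mathcal I(\mathcal P)$ be the class of closed, that is, upper semicontinuous, information functions on $\mathcal P$. We use the following results from Sections 2 and 3 of Ref. 1. The *unit set* $C(j)=\{j\ge1\}$ puts $\mathcal I(\mathcal P)$ in order-preserving one-to-one correspondence with the nonempty closed convex sets $C\subset\mathcal P\setminus\{0\}$ satisfying $C+\mathcal P=C$. The polar

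$$j^\infty(u)=\inf_{x\in C(j)}\langle x,u\rangle=\inf_{x\in\operatorname{int}\mathcal P}\frac{\langle x,u\rangle}{j(x)},\qquad u\in\mathcal P^d,\tag{1}$$

belongs to $\mathcal I(\mathcal P^d)$, and $j^{\infty\infty}=j$. Clearly, polarity reverses the order, and $(\lambda j)^\infty=j^\infty/\lambda$.

Every $j\in\mathcal I(\mathcal P)$ is isotone and is continuous on $\operatorname{int}\mathcal P$. By semicontinuity, $j(x)=\lim_{t\downarrow0}j(x+ty)$ for $x\in\mathcal P$ and $y\in\operatorname{int}\mathcal P$. Hence equalities and inequalities need only be checked on $\operatorname{int}\mathcal P$.

The class $\mathcal I(\mathcal P)$ is a lattice, with

$$j\wedge k=\min\{j,k\},\qquad C(j\vee k)=\operatorname{conv}\bigl(C(j)\cup C(k)\bigr).$$

The convex hull is closed because both sets have the recession cone $\mathcal P$ (Ref. 16, Corollary 9.8.1). For $x\in\mathcal P\setminus\{0\}$, let $e_x$ be the information function with unit set $x+\mathcal P$. For $u\in\mathcal P^d\setminus\{0\}$, let $\ell_u=\langle\cdot,u\rangle$. By (1), $e_x^\infty=\ell_x$.

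Define

$$F(j,k)=\log\sup_{\operatorname{int}\mathcal P}(j/k),\qquad d(j,k)=F(j,k)+F(k,j).$$

By homogeneity, this is the distance of Section 1. We have $F(j,k)\le a$ if and only if $j\le e^ak$. It follows that $F$ satisfies the triangle inequality, that $F(\lambda j,\mu k)=F(j,k)+\log(\lambda/\mu)$, and that

$$F(j\vee k,h)=\max\{F(j,h),F(k,h)\},\qquad F(h,j\wedge k)=\max\{F(h,j),F(h,k)\},\tag{2}$$

$$F(e_x,j)=-\log j(x),\qquad F(j,\ell_u)=-\log j^\infty(u),\tag{3}$$

$$F(j^\infty,k^\infty)=F(k,j).\tag{4}$$

The set $[j]$ of positive multiples of $j$ will be called a *criterion*, and $\mathcal K(\mathcal P)$ denotes the set of criteria. On $\mathcal K(\mathcal P)$, the function $d$ is a metric which may take the value $+\infty$. The classes of criteria at finite distance from one another are the *parts*. Parts and open balls are connected, by way of the paths $(1-t)j+tk$. In expressions which do not depend on scaling, we write $j$ for $[j]$.

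Call $j$ *irreducible over* $j_0$ if $j\ge j_0$, $j\ne j_0$, and every representation $j=k\vee h$ with $k,h\ge j_0$ has $k=j$ or $h=j$. This property depends only on the order interval $[j_0,j]$, so it is preserved by order isomorphisms between intervals.

**Lemma 2.1.** A function $j$ is irreducible over $j_0$ if and only if $j=j_0\vee e_x$ for some $x\in\mathcal P\setminus\{0\}$ with $j_0(x)<1$. The point $x$ is unique.

**Proof.** We use three facts about a unit set $C$.

(a) $C=\operatorname{conv}(\operatorname{ext}C)+\mathcal P$, since $C$ contains no lines (Ref. 16, Theorem 18.5).

(b) If $c\in C$, $p\in\mathcal P$, and $c+p$ is extreme in $C$, then $p=0$. Indeed, $c+p$ is the midpoint of $c$ and $c+2p$.

(c) If $C=\operatorname{conv}(C_1\cup C_2)$, then every extreme point of $C$ lies in $C_1$ or $C_2$.

Let $j=j_0\vee e_x$ with $j_0(x)<1$. By (a), $C(j)$ has an extreme point outside $C(j_0)$. By (c) and (b), every such point equals $x$. This proves uniqueness. If $j=k\vee h$ with $k,h\ge j_0$, then (c) gives $x\in C(k)$, say, and so $k=j$.

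Conversely, let $j$ be irreducible over $j_0$. By (a), $C(j)$ has an extreme point $x\notin C(j_0)$, and $j=j_0\vee e_x$ if there is no other. Suppose that $y$ is another. Choose closed half-spaces $H_1,H_2$ covering $\mathbb R^n$, with $x\notin H_2$ and $y\notin H_1$. The sum of two closed subsets of $\mathcal P$ is closed, because $\mathcal P$ is pointed. Hence $(C(j)\cap H_s)+\mathcal P$ is the unit set of some $h_s\in\mathcal I(\mathcal P)$, and

$$j=(j_0\vee h_1)\vee(j_0\vee h_2).$$

By (c) and (b), $y\notin C(j_0\vee h_1)$ and $x\notin C(j_0\vee h_2)$. This contradicts irreducibility. $\square$

**Lemma 2.2.** Let $k\in\mathcal I(\mathcal P)$ and $z\in\operatorname{int}\mathcal P$ satisfy $k(z)<1$. Every neighborhood of $z$ contains points $z_1,z_2\in\operatorname{int}\mathcal P$ such that the functions $k_s=k\vee e_{z_s}$ satisfy

$$k_1(z_2)<1\le k_2(z_2),\qquad k_2(z_1)<1\le k_1(z_1).$$

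In particular, $\mathcal K(\mathcal P)$ has no isolated points.

**Proof.** Formula (1), applied to $k^\infty$, gives $u\in\operatorname{int}\mathcal P^d$ with $\langle z,u\rangle=1<k^\infty(u)$. Since $n\ge2$, there are distinct points $z_1,z_2$ near $z$ with $\langle z_s,u\rangle=1$. The function $\ell_u$ exceeds $1$ on $C(k)$, and also on $z_s+\mathcal P$ except at $z_s$. Therefore $z_s$ is the only point of $C(k_s)$ at which $\ell_u\le1$. This gives the inequalities.

They show that $k_1$ and $k_2$ are not proportional. Moreover, $d(k,k_s)\le-\log k(z_s)$, which is small when $k(z)$ is near $1$. $\square$

## 3. Orientation of Triples

The distance is the symmetric part of $F$. We now study how much it determines of the antisymmetric part. For functions in one part, put

$$\alpha(j,k)=F(j,k)-F(k,j),\qquad \omega(j_1,\dots,j_N)=\sum_{s=1}^N\alpha(j_s,j_{s+1}),\quad j_{N+1}=j_1.$$

The cyclic sum $\omega$ depends only on the criteria $[j_s]$. It is continuous in them, since replacing $j$ by a function between $j$ and $e^\varepsilon j$ changes each value of $F$ by at most $\varepsilon$. Linear substitutions preserve $\omega$, while by (4) polarity changes its sign.

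The first lemma expresses $|\omega|$, for triples, in terms of distances.

**Lemma 3.1.** If $j_1,j_2,j_3$ lie in one part, then

$$\min_{h\in\mathcal I(\mathcal P)}\sum_{s=1}^3d(h,j_s)=\tfrac12\bigl\{d(j_1,j_2)+d(j_2,j_3)+d(j_3,j_1)+|\omega(j_1,j_2,j_3)|\bigr\}.$$

**Proof.** Write $F_{st}=F(j_s,j_t)$, and put

$$S_+=F_{12}+F_{23}+F_{31},\qquad S_-=F_{21}+F_{32}+F_{13}.$$

The right-hand side is $S=\max\{S_+,S_-\}$. Adding the inequalities $F_{st}\le F(j_s,h)+F(h,j_t)$ along either cycle gives $\sum_s d(h,j_s)\ge S$.

By the triangle inequality, $S_+\ge F_{st}+F_{ts}\ge0$ for all $s,t$. Hence $S$ is the maximum of $\sum_sF_{s\pi(s)}$ over all permutations $\pi$. By the duality theorem for the assignment problem (Ref. 17), there are real numbers $a_s,b_t$ with

$$a_s+b_t\ge F_{st}\quad\text{for all }s,t,\qquad\sum_s(a_s+b_s)=S.$$

Let $h=\min_te^{b_t}j_t$. Then $F(h,j_t)\le b_t$, and (2) gives $F(j_s,h)=\max_t(F_{st}-b_t)\le a_s$. Thus $\sum_sd(h,j_s)\le S$. $\square$

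To control the sign of $\omega$, we need to know that cyclic sums rarely vanish.

**Lemma 3.2.** Let $\mathcal M$ be a part, and let $N=3$ or $N=4$. The set where $\omega\ne0$ is open and dense in $\mathcal M^N$.

**Proof.** Openness follows from continuity. Suppose that $\omega$ vanishes on a product $U_1\times\dots\times U_N$ of nonempty open sets. Holding all arguments but the first two fixed, we obtain

$$\alpha(j_1,k_2)+\alpha(j_2,k_1)-\alpha(j_1,k_1)-\alpha(j_2,k_2)=0\tag{5}$$

whenever $[j_1],[j_2]\in U_1$ and $[k_1],[k_2]\in U_2$.

By Lemma 2.2, there are $[j]\in U_1$ and $[k]\in U_2$ with $\delta=d(j,k)>0$. Scale them so that $F(j,k)=0$. Then $j\le k$ and $F(k,j)=\delta$. Choose $\varepsilon\in(0,\delta/2)$ such that the balls of radius $\varepsilon$ about $[j]$ and $[k]$ lie in $U_1$ and $U_2$. Since $\sup j/k=1$, some $z\in\operatorname{int}\mathcal P$ satisfies

$$e^{-\varepsilon}<j(z)\le k(z)<1.$$

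Take $z_1,z_2$ from Lemma 2.2, so near $z$ that they satisfy the same inequalities. Put

$$j_s=j\vee e_{z_s},\qquad k_s=k\vee e_{z_s}.$$

By (2) and (3), $F(j_s,j)<\varepsilon$ and $F(k_s,k)<\varepsilon$, so (5) applies.

Since $j_s\le k_s$, we have $F(j_s,k_s)\le0$. For $s\ne t$, we have $F(j_s,k_t)\ge-\log k_t(z_s)>0$. In the other direction, for all $s,t$,

$$F(k,j_s)\ge\delta-\varepsilon>\varepsilon>-\log j_s(z_t).$$

Hence $F(k_t,j_s)=F(k,j_s)$ does not depend on $t$, and these four terms cancel in (5). The left-hand side of (5) is therefore positive, a contradiction. $\square$

**Lemma 3.3.** Let $r,\gamma>0$. Suppose that $T$ maps the open ball of radius $2r$ about $[j_0]\in\mathcal K(\mathcal P)$ onto the open ball of radius $2\gamma r$ about $T[j_0]\in\mathcal K(\mathcal Q)$, and multiplies distances by $\gamma$. Then there is a sign $\theta\in\{1,-1\}$ such that

$$\omega(Tj_1,Tj_2,Tj_3)=\theta\gamma\,\omega(j_1,j_2,j_3)\tag{6}$$

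for all triples in the open ball $B$ of radius $r$ about $[j_0]$.

**Proof.** For a triple in $B$, the choice $h=j_0$ shows that the minimum in Lemma 3.1 is less than $3r$. A minimizer is thus within distance $r$ of some $j_s$, and so it lies in the domain of $T$. In the same way, a minimizer for the image triple lies in the range of $T$. Hence $T$ multiplies the minimum by $\gamma$. By Lemma 3.1, equation (6) holds with a sign which may depend on the triple. On triples with $\omega\ne0$, this sign is uniquely determined and locally constant. It does not depend on the order of the three entries, since $\omega$ is alternating.

Call a tuple in $B$ *generic* if all cyclic sums formed from three or four of its entries, in distinct positions, are nonzero. For any quadruple, in an obvious notation,

$$\omega_{234}+\omega_{143}+\omega_{124}+\omega_{132}=0,\tag{7}$$

because each ordered pair of distinct indices occurs exactly once. The sum of any two terms of (7) is a cyclic sum of length four. The sum of any three is the negative of the fourth. Hence, for a generic quadruple, no nonempty proper subfamily of the four terms has sum zero.

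The image quadruple also satisfies (7). It follows that the terms whose sign in (6) is $-1$ have sum zero. Therefore all four triples in a generic quadruple have the same sign.

Now take any two triples with $\omega\ne0$, and regard them as one sextuple. By Lemma 3.2, the generic sextuples form a finite intersection of dense open subsets of $B^6$. So we may make the sextuple generic without changing the two signs. Then the triples in positions $123$, $234$, $345$, and $456$ all have the same sign. Finally, triples with $\omega=0$ satisfy (6) with either sign. $\square$

## 4. Isometric Correspondences

We next determine the local maps which preserve $F$ up to a factor.

**Lemma 4.1.** Let $r,\gamma>0$, and put

$$V=\{j\in\mathcal I(\mathcal P)\mid d(j,j_0)<r\},\qquad W=\{k\in\mathcal I(\mathcal Q)\mid d(k,k_0)<\gamma r\}.$$

Let $\Phi:V\to W$ be a bijection with $\Phi j_0=k_0$ and $F(\Phi j,\Phi h)=\gamma F(j,h)$ for all $j,h\in V$. Then $\gamma=1$ and $m=n$. Moreover, there is a linear isomorphism $G$ with $G\mathcal P=\mathcal Q$ such that $\Phi j=j\circ G^{-1}$ whenever $d(j,j_0)<r/2$.

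**Proof.** Put $\kappa=e^{r/2}$. The map $\Phi$ is an order isomorphism from $[j_0,\kappa j_0]$ onto $[k_0,\kappa^\gamma k_0]$. By Lemma 2.1, (2), and (3), the functions $j$ which are irreducible over $j_0$ and have $F(j,j_0)=\log\kappa$ are the functions $j_0\vee e_x$ with $j_0(x)=1/\kappa$. So there is a bijection

$$\tau:\{j_0=\kappa^{-1}\}\to\{k_0=\kappa^{-\gamma}\},\qquad\Phi(j_0\vee e_x)=k_0\vee e_{\tau x}.$$

By (4), the map $h\mapsto(\Phi(h^\infty))^\infty$ satisfies the same hypotheses about $j_0^\infty$ and $k_0^\infty$. It yields a bijection

$$\sigma:\{j_0^\infty=\kappa^{-1}\}\to\{k_0^\infty=\kappa^{-\gamma}\},\qquad\Phi(j_0\wedge\ell_u)=k_0\wedge\ell_{\sigma u}.$$

For $x$ and $u$ in the domains of $\tau$ and $\sigma$, formulas (2) and (3) give

$$F(j_0\vee e_x,\ j_0\wedge\ell_u)=\max\{\log\kappa,\ -\log\langle x,u\rangle\},$$

$$F(k_0\vee e_{\tau x},\ k_0\wedge\ell_{\sigma u})=\max\{\gamma\log\kappa,\ -\log\langle\tau x,\sigma u\rangle\}.$$

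The second number is $\gamma$ times the first. Hence $\langle\tau x,\sigma u\rangle=\langle x,u\rangle^\gamma$ if $\langle x,u\rangle<1/\kappa$. Extend $\tau$ and $\sigma$, positively homogeneously of degree $\gamma$, to bijections $\{j_0>0\}\to\{k_0>0\}$ and $\{j_0^\infty>0\}\to\{k_0^\infty>0\}$. Then

$$\langle\tau x,\sigma u\rangle=\langle x,u\rangle^\gamma\qquad\text{whenever}\quad\langle x,u\rangle<\kappa\,j_0(x)\,j_0^\infty(u).\tag{8}$$

The same construction for $\Phi^{-1}$ has the exponent $1/\gamma$ and produces $\tau^{-1}$ and $\sigma^{-1}$.

Fix $x_0\in\operatorname{int}\mathcal P$. By (1), applied to $j_0^\infty$, the strict inequality in (8) holds at $(x_0,u_0)$ for some $u_0\in\operatorname{int}\mathcal P^d$. By continuity, it holds on an open neighborhood $X\times Y$ of this pair. So the functions $x\mapsto\langle x,u\rangle^\gamma$ on $X$, with $u\in Y$, span a space of dimension at most $m$.

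Choose $v$ linearly independent of $x_0$. The ratio $\rho=\langle v,u\rangle/\langle x_0,u\rangle$ takes infinitely many values on $Y$. On the line $x=x_0+tv$, our functions are positive multiples of $(1+\rho t)^\gamma$, whose Taylor coefficients are $\binom\gamma N\rho^N$. If $\gamma$ were not an integer, no binomial coefficient would vanish, and Vandermonde's determinant would show these functions to be linearly independent for distinct $\rho$. Hence $\gamma$ is an integer. By symmetry, so is $1/\gamma$, and thus $\gamma=1$. The space in question now has dimension $n$. Therefore $n\le m$, and by symmetry $n=m$.

Choose bases $x_1,\dots,x_n\in X$ and $u_1,\dots,u_n\in Y$ of $\mathbb R^n$. The matrix with entries $\langle\tau x_s,\sigma u_t\rangle=\langle x_s,u_t\rangle$ is nonsingular, so the vectors $\sigma u_t$ form a basis. The equations $\langle\tau x,\sigma u_t\rangle=\langle x,u_t\rangle$ then show that $\tau$ agrees on $X$ with an invertible linear map. Since $\operatorname{int}\mathcal P$ is connected, this map $G$ is the same for every $x_0$. The set $G(\operatorname{int}\mathcal P)$ is open and contained in $\mathcal Q$, hence in $\operatorname{int}\mathcal Q$. By symmetry, $\tau^{-1}$ maps $\operatorname{int}\mathcal Q$ into $\operatorname{int}\mathcal P$. Thus $G\mathcal P=\mathcal Q$.

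Finally, let $d(j,j_0)<r/2$. Since $\Phi$ preserves $F$, it commutes with positive scalars, and we may assume that $F(j_0,j)=0$. Then $F(j,j_0)<\log\kappa$. For $x\in\operatorname{int}\mathcal P$ with $j_0(x)=1/\kappa$, it follows that $j(x)<1$, and

$$0<-\log j(x)=F(j_0\vee e_x,j)=F(k_0\vee e_{Gx},\Phi j)=\max\{0,-\log(\Phi j)(Gx)\}.$$

So $(\Phi j)(Gx)=j(x)$. Homogeneity and closedness extend this to all of $\mathcal P$. $\square$

Let $U\subset\mathcal K(\mathcal P)$ be open. Call $T:U\to\mathcal K(\mathcal Q)$ a *local similarity* if every point of $U$ has an open neighborhood which is mapped onto an open set, with all distances multiplied by some positive constant. An isometry onto an open set is a special case. We can now state the main result.

**Theorem 4.1.** Let $\mathcal P\subset\mathbb R^n$ and $\mathcal Q\subset\mathbb R^m$ be closed pointed convex cones with interior points, where $n,m\ge2$. Let $U\subset\mathcal K(\mathcal P)$ be nonempty, open, and connected, and let $T:U\to\mathcal K(\mathcal Q)$ be a local similarity. Then $m=n$, and exactly one of the following holds:

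(a) $T[j]=[j\circ A]$ on $U$, for a linear isomorphism $A$ with $A\mathcal Q=\mathcal P$;

(b) $T[j]=[j^\infty\circ A]$ on $U$, for a linear isomorphism $A$ with $A\mathcal Q=\mathcal P^d$.

The map $A$ is unique up to a positive factor. Conversely, each formula defines an isometry of $\mathcal K(\mathcal P)$ onto $\mathcal K(\mathcal Q)$.

**Proof.** The converse is immediate from (4) and $j^{\infty\infty}=j$.

We first show that two maps of the forms (a) or (b) which agree on a ball have the same form and proportional matrices. Form (a) preserves $\omega$ and form (b) changes its sign, so by Lemma 3.2 the forms agree. After passing to polars if necessary, it remains to show the following: if $G\mathcal P=\mathcal P$ and $[j\circ G^{-1}]=[j]$ for all $[j]$ near $[j_0]$, then $G$ is a positive multiple of the identity.

Scale $G$ so that $j_0\circ G^{-1}=j_0$. For $x\in\operatorname{int}\mathcal P$ with $j_0(x)$ slightly less than $1$, the function

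$$(j_0\vee e_x)\circ G^{-1}=j_0\vee e_{Gx}$$

is proportional to $j_0\vee e_x$. The two have the same value of $F(\cdot,j_0)$, so they are equal. Lemma 2.1 gives $Gx=x$ on an open set, and $G$ is the identity.

Now fix $[j_0]\in U$ and $k_0\in T[j_0]$. For a suitable $\gamma$ and small $r$, the hypotheses of Lemma 3.3 hold. Suppose that $\theta=1$. The sum $F(j_1,j_2)+F(j_2,j_3)+F(j_3,j_1)$ equals half the perimeter of the triple plus $\omega/2$. Hence $T$ multiplies it by $\gamma$, for triples in the ball of radius $r$.

For $j$ with $d(j,j_0)<r$, let $\Phi j$ be the unique member of $T[j]$ with

$$F(\Phi j,k_0)=\gamma F(j,j_0).$$

This defines a bijection $\Phi:V\to W$, with $\Phi j_0=k_0$. Since $T$ multiplies distances by $\gamma$, we also have $F(k_0,\Phi j)=\gamma F(j_0,j)$. The sum for the triple $(j_0,j,h)$ now gives $F(\Phi j,\Phi h)=\gamma F(j,h)$. By Lemma 4.1, $T$ has the form (a) near $[j_0]$.

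If $\theta=-1$, the map $[h]\mapsto T[h^\infty]$, defined near $[j_0^\infty]$, has the sign $+1$. The preceding argument shows that $T$ has the form (b) near $[j_0]$.

Thus $T$ agrees near each point with a map of the form (a) or (b). By the first part of the proof, this map is unique and locally constant as a function of the point. Since $U$ is connected, it is the same throughout $U$. $\square$

**Corollary 4.1.** Let $j\in\mathcal I(\mathcal P)$, $k\in\mathcal I(\mathcal Q)$, and $r>0$. The open balls of radius $r$ about $[j]$ and $[k]$ are isometric, with centers corresponding, if and only if $k=j\circ A$ with $A\mathcal Q=\mathcal P$, or $k=j^\infty\circ A$ with $A\mathcal Q=\mathcal P^d$, for some linear isomorphism $A$.

**Proof.** Apply Theorem 4.1, and absorb the constant of proportionality into $A$. $\square$

As examples, consider the means $j_p$ of order $p\in[-\infty,1]$ on $\mathbb R^n_+$. By Section 3 of Ref. 1, $j_p^\infty=nj_{p'}$, where $p+p'=pp'$, and $1$ is paired with $-\infty$. The linear automorphisms of the orthant are the products of permutation matrices and positive diagonal matrices.

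If $j_q=j_p\circ A$ for such a matrix, then $q=p$. Indeed, $j_{-\infty}$ is the only mean which is not differentiable in the interior. For finite $p\ne0$, the gradient at $(1,\dots,1)$ shows that the diagonal factor is scalar. For $p=0$, that factor only contributes a constant. Thus $[j_p]$ and $[j_q]$ are centers of isometric balls, in the sense of Corollary 4.1, exactly when $q=p$ or $q=p'$.

The isometry group of the part containing $j_1$ consists of the substitutions alone, because $j_1^\infty$ vanishes on the boundary and $j_1$ does not. For the part containing the geometric mean, the substitutions form a subgroup of index two.

Connectedness cannot be omitted from Theorem 4.1: one may permute the coordinates on the part of $j_1$ and leave all other parts fixed. Nor can openness of the image be omitted: adding a variable on which the functions do not depend embeds $\mathcal K(\mathcal P)$ isometrically into $\mathcal K(\mathcal P\times\mathbb R_+)$.

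## 5. Order-Reversing Correspondences

We now return from criteria to functions, and assume nothing about distances or scalar multiples. Call a nonempty class $\mathcal S\subset\mathcal I(\mathcal P)$ *saturated* if it is closed under $\vee$, $\wedge$, and positive multiples, and contains every closed information function lying between two of its members.

Examples are $\mathcal I(\mathcal P)$ itself, the functions belonging to one part, and the functions vanishing on the boundary of $\mathcal P$. So are the functions for which $\mathcal P\setminus C(j)$ is bounded, and those for which it has finite volume. Every saturated class is a union of parts, and its polars form a saturated class.

We use Shiffman's form of the fundamental theorem of projective geometry (Ref. 18). Let $\Omega\subset\mathbb R^n$, $n\ge2$, be open and connected. Let $\mathcal L$ be an open set of lines which meet $\Omega$ and together cover it. If a continuous injection $f:\Omega\to\mathbb R^n$ maps $L\cap\Omega$ into a line for each $L\in\mathcal L$, then $f$ is the restriction of a projective transformation.

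**Lemma 5.1.** Let $\Phi$ be an order isomorphism between saturated classes $\mathcal S\subset\mathcal I(\mathcal P)$ and $\mathcal S'\subset\mathcal I(\mathcal Q)$. Then $\Phi j=j\circ G^{-1}$ for a linear isomorphism $G$ with $G\mathcal P=\mathcal Q$.

**Proof.** Put

$$D=\bigcup_{j\in\mathcal S}\{j>0\},\qquad D_*=\bigcup_{j\in\mathcal S}\{j^\infty>0\},$$

and define $D'$ and $D_*'$ from $\mathcal S'$ in the same way. Then $\operatorname{int}\mathcal P\subset D\subset\mathcal P\setminus\{0\}$ and $D+\mathcal P=D$, and similarly for the other three sets. For $j\in\mathcal S$, saturation shows that $j\vee e_x\in\mathcal S$ if and only if $x\in D$.

Given $x\in D$, choose $h\in\mathcal S$ with $h(x)<1$. By Lemma 2.1, $\Phi(h\vee e_x)=\Phi h\vee e_y$ for a unique $y\in D'$. For every $j\ge h$ in $\mathcal S$,

$$\Phi(j\vee e_x)=\Phi j\vee\Phi(h\vee e_x)=\Phi j\vee e_y.$$

Any two members of $\mathcal S$ have a common minorant in $\mathcal S$. By the uniqueness in Lemma 2.1, the point $y=\tau x$ is therefore independent of $h$, and the displayed formula holds for all $j\in\mathcal S$. The same construction for $\Phi^{-1}$ gives the inverse of $\tau$. Applied to the polars, it gives a bijection $\sigma:D_*\to D_*'$. In particular,

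$$e_x\le j\iff e_{\tau x}\le\Phi j,\qquad j\le\ell_u\iff\Phi j\le\ell_{\sigma u}.\tag{9}$$

For $x\in D$ and $u\in D_*$, we have $\langle x,u\rangle\ge1$ if and only if $e_x\le j\le\ell_u$ for some $j\in\mathcal S$. To find such a $j$, take $h\vee e_x$, where $h\in\mathcal S$ and $h\le\ell_u$. Hence

$$\langle x,u\rangle\ge1\iff\langle\tau x,\sigma u\rangle\ge1.\tag{10}$$

Next we prove continuity. For $x,y\in D$, the relation $x\preceq y$ holds if and only if $\langle x,u\rangle\ge1$ implies $\langle y,u\rangle\ge1$ for all $u\in D_*$. So $\tau$ is an order isomorphism.

Write $x\ll y$ for $y-x\in\operatorname{int}\mathcal P$. For $x\preceq y$, this is equivalent to the following condition:

$$\text{for every }z\succeq x\text{ with }z\ne x,\text{ there is }w\ne x\text{ with }x\preceq w\preceq y\text{ and }w\preceq z.$$

If $x\ll y$, take $w=x+\varepsilon(z-x)$ with $\varepsilon>0$ small. Otherwise, choose $u\in\mathcal P^d\setminus\{0\}$ with $\langle y-x,u\rangle=0$, and a vector $p$ on an extreme ray of $\mathcal P$ with $\langle p,u\rangle>0$. For $z=x+p$, the vector $w-x$ would have to be a nonzero multiple of $p$ orthogonal to $u$, which is impossible.

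Thus $\tau$ preserves $\ll$ in both directions. Now $\operatorname{int}\mathcal P$ consists of the $y\in D$ with $x\ll y$ for some $x\in D$, and the sets $\{z\mid x\ll z\ll y\}$ form a base for its topology. Hence $\tau$ is a homeomorphism of $\operatorname{int}\mathcal P$ onto $\operatorname{int}\mathcal Q$. By invariance of dimension, $m=n$.

Let $H_u=\{x\mid\langle x,u\rangle=1\}$. Taking relative boundaries in (10), we see that $\tau$ maps $H_u\cap\operatorname{int}\mathcal P$ onto $H_{\sigma u}\cap\operatorname{int}\mathcal Q$. Let $\mathcal L$ be the set of lines which meet $\operatorname{int}\mathcal P$ and lie in $H_u$ for some $u\in\operatorname{int}\mathcal P^d$. These lines cover $\operatorname{int}\mathcal P$.

Two distinct points $a,b$ of a line $L\in\mathcal L$ are linearly independent, and the affine space $\{u\mid\langle a,u\rangle=\langle b,u\rangle=1\}$ meets $\operatorname{int}\mathcal P^d$. This persists under small changes of $a$ and $b$, so $\mathcal L$ is open. The affine space is also spanned by its points in $\operatorname{int}\mathcal P^d$, so $L$ is the intersection of the corresponding hyperplanes $H_u$. Therefore $\tau(L\cap\operatorname{int}\mathcal P)$ is the intersection of $\operatorname{int}\mathcal Q$ with an affine subspace. Since this set is homeomorphic to an interval, the subspace is a line.

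By Shiffman's theorem,

$$\tau x=\frac{Gx+g}{\langle c,x\rangle+\beta}\qquad\text{on }\operatorname{int}\mathcal P.$$

For $x\in\operatorname{int}\mathcal P$, the points $tx$ eventually dominate any given point as $t\to\infty$. The same is then true of $\tau(tx)$, which therefore cannot converge. This forces $\langle c,x\rangle=0$. Thus $c=0$, and we may take $\beta=1$. The resulting affine bijection maps $\mathcal P$ onto $\mathcal Q$, and hence vertex to vertex, so $g=0$. By (9), $j(x)\ge1$ if and only if $(\Phi j)(Gx)\ge1$, for $x\in\operatorname{int}\mathcal P$. This gives $\Phi j=j\circ G^{-1}$. $\square$

**Theorem 5.1.** Let $\mathcal P$ and $\mathcal Q$ be as in Theorem 4.1, and let $\mathcal S\subset\mathcal I(\mathcal P)$ and $\mathcal S'\subset\mathcal I(\mathcal Q)$ be saturated. A bijection $T:\mathcal S\to\mathcal S'$ satisfies

$$j\le k\iff Tj\ge Tk$$

if and only if $Tj=j^\infty\circ A$ for a linear isomorphism $A$ with $A\mathcal Q=\mathcal P^d$. The map $A$ is unique.

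**Proof.** Sufficiency is clear. For necessity, apply Lemma 5.1 to the map $h\mapsto T(h^\infty)$ on the polars of $\mathcal S$. Since $\mathcal S$ contains a part, Theorem 4.1 determines $A$ up to a positive factor, and any one function $Tj$ determines the factor. $\square$

In particular, $\mathcal I(\mathcal P)$ has a bijection onto itself which reverses the order in both directions if and only if $\mathcal P$ is linearly isomorphic to $\mathcal P^d$. For such a map, (1) gives $T(Tj)=j\circ(A^{\mathsf T})^{-1}A$. Thus $T$ is an involution exactly when $A$ is symmetric. The assumption on the dimension is necessary: on a half-line, $\mathcal I(\mathcal P)$ is order isomorphic to $(0,\infty)$, and every decreasing bijection of this interval reverses the order.
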